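\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\hp}{\hat p}
\newcommand{\vt}{\vartheta}

\title{Asymptotic Behavior of Trained Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a well-trained transformer does when it continues a document forever at a temperature near one. Documents come from a smooth $k$-dimensional family of Markov chains, called topics. The transformer is smooth and may have any depth, local and global layers, and RoPE. Our only assumption about training is that the excess loss at one large context length $n$ is close to the optimal $k/(2n)$. We prove that the topic of the generated text then tracks an explicit ODE that depends on the data and not on the weights. Every smooth flow on a closed manifold arises in this way, and there is a three-token source on which every well-trained transformer fails to converge. We also find the exact amount of loss that a transformer must give up in order to converge.
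\end{abstract}

\section{Introduction}

This paper asks what a \emph{trained} transformer does when it generates forever. \citet{blumer} posed the question for arbitrary weights. They showed that the empirical KV cache tracks an ODE on the time scale $\log t$, that each transformer converges above some temperature, and that a hand-built three-token transformer never converges.

Their motivation was the tendency of deployed models to lock in to a state. Deployed models, however, are sampled near temperature one, and their weights come from minimizing a loss. An ODE written in terms of the weights does not tell us which behaviors training selects. One might hope that a good fit to the data rules out non-convergence. We show that a good fit can force it.

\paragraph{The Drift Law.}
We use a standard model of in-context learning. Each document has a hidden topic $p$, which is a Markov chain drawn from a $k$-dimensional family $S$. The best excess loss at position $n$ is asymptotically $k/(2n)$. Take any smooth transformer that nearly achieves this value at one large $n$, prompt it with a long document, and let it continue at temperature $\tau$. Theorem~\ref{thm:drift} shows that, to first order in $\tau-1$, the topic of the text obeys
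\begin{equation}\label{eq:law}
\frac{dp}{d\log t}=\Big(\frac1\tau-1\Big)X(p),
\qquad
X(p)=-\sum_u\pi_p(u)\operatorname{grad}H\big(p(\cdot\mid u)\big).
\end{equation}
Here $u$ ranges over contexts, $\pi_p$ is the stationary distribution, $H$ is entropy, and the gradient is taken in the Fisher metric of $S$. Neither the weights nor the architecture appears in \eqref{eq:law}. The description remains valid forever, although the loss is measured at a single finite length.

The proof shows that the loss determines the linear response of the whole network to its history. An accurate transformer must respond correctly to a change of topic. Any further sensitivity, for instance to the age of a token or to its RoPE phase, picks up sampling noise and increases the loss.

\paragraph{Lock-In and Non-Convergence.}
If tokens are independent given the topic, then $X$ is a gradient. The text locks in at local minima of the entropy for $\tau<1$ and at local maxima for $\tau>1$. With one token of memory, the weights $\pi_p(u)$ in \eqref{eq:law} destroy the gradient structure. Up to a constant factor, $X$ can be any smooth vector field on any closed manifold (Theorem~\ref{thm:universal}). On an explicit three-token source, the token frequencies of every well-trained transformer circle forever, in one direction below temperature one and in the other direction above it (Theorem~\ref{thm:three}).

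\paragraph{The Price of Convergence.}
A transformer can cancel the drift by fitting the data less well. Let $c(p)$ be the squared cosine of the angle between $S$ and the direction in which temperature moves $p$. Theorem~\ref{thm:price} shows that the loss needed to come to rest at topic $p$ is
\[
\frac{k+c(p)}{2n}.
\]
A transformer whose loss is below this value at every topic does not converge, and a two-layer transformer converges at this value.

\medskip
These statements fix the source, the architecture and a smoothness bound first. They cover temperatures in an interval around one, except for a gap at $\tau=1$ whose width tends to zero as $n\to\infty$. They hold with probability tending to one as the prompt grows. We make no claim about temperatures far from one or about prompts unlike the data.

\subsection{Background}

Let $\Sigma$ be a finite vocabulary. A text is a sequence $x_1,x_2,\ldots$ in $\Sigma$, padded on the left with a fixed token. We write $u_t\in\Sigma^W$ for the $W$ tokens ending at position $t$, where $W$ is chosen below, and $P_t$ for the empirical distribution of $u_1,\ldots,u_t$. For a random text, $\cF_t$ is the history and $q_t$ is the law of $x_t$ given $\cF_{t-1}$. The Euclidean norm is $|\cdot|$.

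\paragraph{Sources.}
Fix $r\ge1$. A \emph{kernel} $p(a\mid u)$ is a strictly positive next-token law that depends on the last $r$ tokens of $u$. Let $\pi_p$ be the stationary law of $u_t$ under $p$. A \emph{source} is a compact smooth $k$-dimensional submanifold $S$ of the kernels, possibly with boundary, together with a probability measure $\nu$ whose support is $S$. A \emph{document of topic} $p\in S$ is a text with $q_t=p(\cdot\mid u_{t-1})$.

Let $\cV$ be the space of arrays $\zeta(a\mid u)$ with $\sum_a\zeta(a\mid u)=0$ for all $u\in\Sigma^W$. It contains the tangent space $T_pS$ and carries the Fisher inner product
\begin{equation}\label{eq:fisher}
\langle\zeta,\zeta'\rangle_p=\sum_u\pi_p(u)\sum_a\frac{\zeta(a\mid u)\,\zeta'(a\mid u)}{p(a\mid u)} .
\end{equation}

\paragraph{Transformers.}
An \emph{architecture} consists of a depth $L$, a local window $w$, and a vector $\theta$ of RoPE frequencies. The width is arbitrary. Starting from an embedding $h^0_t$ of $x_t$, a transformer computes
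\begin{equation}\label{eq:model}
h^\ell_t=F_\ell\big(h^{\ell-1}_t,\ldots,h^{\ell-1}_{t-w+1},o^\ell_t\big),
\qquad
o^\ell_t=\frac1t\sum_{s\le t}G_\ell\big(h^{\ell-1}_t,h^{\ell-1}_s,(t-s)\theta\big),
\end{equation}
with phases taken modulo $2\pi$. Its prediction for $x_{t+1}$ is $f_t=h^L_t$. It is \emph{$K$-smooth} if the embeddings, the maps $F_\ell,G_\ell$ and their first two derivatives are bounded in norm by $K$, and $F_L$ outputs probability vectors with entries at least $1/K$. For $t<w$, the states may be any functions of $x_1,\ldots,x_t$ bounded by $K$.

This includes the class of \citet{blumer} when activations and normalizations are smooth. The map $G_\ell$ lists the softmax numerators and denominators of the global heads. The map $F_\ell$ divides them and applies local attention, residual connections, normalization and the MLP. Both can be modified away from the reachable states to make the bounds global.

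We set $W=\max(r+1,Lw)$ and let $\mu$ be the uniform measure on the closure of $\{t\theta:t\in\mathbb Z\}$. The \emph{excess loss} at position $n$ is
\[
\cL_n(p)=\E\,\mathrm{KL}\big(p(\cdot\mid u_n)\,\big\|\,f_n\big),
\qquad
\cL_n=\int\cL_n(p)\,d\nu(p),
\]
where the expectation is over a document of topic $p$.

\paragraph{Conventions.}
We fix a source, an architecture and $K$, and all transformers are $K$-smooth. Unless stated otherwise, constants $C$ and the bounds in $O(\cdot)$ and $o(\cdot)$ depend only on these choices. A uniformly bounded random sequence $\vt_t\ge0$ is \emph{negligible} if $\Pr[\sup_{t\ge t_0}\vt_t>\lambda]\to0$ as $t_0\to\infty$ for every $\lambda>0$, uniformly over transformers and over laws of the text. Like $C$, the symbol $\vt_t$ may change from line to line. Averages of $t$ martingale differences of size polylogarithmic in $t$ tend to zero in this sense, by Azuma's inequality. If $\vt_t$ is negligible, then so is $\max_{s\le t}(s/t)^{1/3}\vt_s$.

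\section{Linear Response}\label{sec:response}

In this section we linearize an arbitrary transformer around a topic. We then show that the loss controls the linearization.

\subsection{Comparing Two Texts}

Fix $p\in S$. Define reference states $\bar h^\ell(u)$ by running \eqref{eq:model} on the window $u$, with $o^\ell$ replaced by
\[
\iint G_\ell\big(\bar h^{\ell-1}(u),\bar h^{\ell-1}(v),\omega\big)\,d\pi_p(v)\,d\mu(\omega).
\]
By induction, $\bar h^\ell(u)$ depends only on the last $1+\ell(w-1)$ tokens of $u$ and is Lipschitz in $p$. Write $\bar f_p(\cdot\mid u)=\bar h^L(u)$. The \emph{discrepancy} of a text is
\[
D_s=\frac1s+\sup_g\Big|\frac1s\sum_{j\le s}g(u_j,j\theta)-\iint g\,d\pi_p\,d\mu\Big|,
\]
where $g$ ranges over functions bounded by $1$ and $1$-Lipschitz in the phase. For a document of topic $p$, the sequence $D_s$ is negligible, uniformly in $p$. For a single $g$ this follows from geometric mixing and equidistribution of the phases \citep[Lemma~5]{blumer}, and the set of such $g$ is compact.

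Call a function of $(\omega,y)$ and finitely many tokens \emph{regular} if it is a polynomial in $y$ of degree at most $C$, with coefficients that are bounded by $C$ and are $C$-Lipschitz in $\omega$ and $p$. For two texts $x,x'$ and a regular $A(u,v,\omega,y)$, put
\[
\Delta_t[A]=\frac1t\sum_{j\le t}\Big(A\big(u_t,u'_j,(t-j)\theta,\log\tfrac tj\big)-A\big(u_t,u_j,(t-j)\theta,\log\tfrac tj\big)\Big).
\]

\begin{lemma}\label{lem:two}
There is a regular function $A_p$, with values in the zero-sum vectors of $\mathbb R^\Sigma$, for which the following holds. Let $\xi_s=\xi(T/s)^{1/3}$ and $\epsilon_s=\epsilon(T/s)^{1/3}$. Suppose that, for all $s\le T$, the text $x$ has $D_s\le\xi_s$ and differs from $x'$ in at most $s\epsilon_s$ of the first $s$ positions. Then
(i) $|f_T-\bar f_p(\cdot\mid u_T)|\le C\xi$, and
(ii) if the texts agree in the $2W$ positions ending at $T$,
\[
|f'_T-f_T-\Delta_T[A_p]|\le C\epsilon(\epsilon+\xi).
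\]
\end{lemma}

\begin{proof}
Let $J$ be the set of $s$ such that the texts differ in one of the $2W$ positions ending at $s$. It has at most $Cs\epsilon_s$ elements up to $s$. Summing over dyadic intervals gives, for $t\le T$,
\begin{equation}\label{eq:sums}
\frac1t\sum_{s\le t}(t/s)^{2/3}\le C,
\qquad
\frac1t\sum_{j\in J,\ j\le t}(t/j)^{1/2}\le C\epsilon_t .
\end{equation}
In particular $|\Delta_t[A]|\le C\epsilon_t$ for regular $A$.

We first claim that $|h^\ell_t-\bar h^\ell(u_t)|\le C\xi_t$. Given this for layer $\ell-1$, replacing the states in $o^\ell_t$ by reference states costs $O(\xi_t)$ by \eqref{eq:sums}. Replacing the resulting average by its integral costs $O(D_t)$. Since $F_\ell$ is Lipschitz, the claim follows; it is trivial for $t<w$ because $\xi_t\ge1/t$. This proves (i). The discrepancy of $x'$ is at most $\xi_s+C\epsilon_s$, so the states of $x'$ are within $C(\xi_t+\epsilon_t)$ of their reference states.

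Let $e_t=\epsilon_t(\epsilon_t+\xi_t)$. We construct regular functions $A^\ell$, depending on $u$ through its last $1+\ell(w-1)$ tokens, such that
\begin{equation}\label{eq:induct}
h'^{\ell}_t-h^\ell_t=\Delta_t[A^\ell]+O(e_t)
\end{equation}
whenever the texts agree in the $W+\ell w$ positions ending at $t$. Take $A^0=0$. Suppose that $A=A^{\ell-1}$ has been constructed, and fix such a $t$. We may assume $t\ge w$, since otherwise the texts coincide up to $t$. We use Taylor's theorem in the form
\begin{equation}\label{eq:taylor}
|G(z')-G(z)-DG(\bar z)(z'-z)|\le C|z'-z|\min\big(1,|z-\bar z|+|z'-\bar z|\big).
\end{equation}

Let $\bar G(u,v,\omega)$ be the value of $G_\ell$ at the reference states, and let $\bar G_1,\bar G_2$ be its partial derivatives there in the first two arguments. Consider the $s$th summand of $o'^\ell_t-o^\ell_t$, and let $\omega=(t-s)\theta$. This summand equals
\begin{align*}
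&\bar G(u_t,u'_s,\omega)-\bar G(u_t,u_s,\omega)+O(\epsilon_s+\xi_s)&&\text{if }s\in J,\\
&\bar G_1(u_t,u_s,\omega)\,\Delta_t[A]+\bar G_2(u_t,u_s,\omega)\,\Delta_s[A]+O(e_s)&&\text{if }s\notin J.
\end{align*}
By \eqref{eq:sums} the errors average to $O(e_t)$. The first main term vanishes for $s\notin J$. The second is $O(\epsilon_s)$, so including it for $s\in J$ costs another $O(e_t)$. We may therefore average both main terms over all $s\le t$.

The first gives $\Delta_t[\bar G]$. In the second, the average of $\bar G_1$ is within $C\xi_t$ of its integral. For $\bar G_2$ we expand $\Delta_s[A]$ and exchange the sums. Only $j\in J$ contribute, through inner sums of the form
\[
\sum_{s=j}^t\frac1s\,\bar G_2\big(u_t,u_s,(t-s)\theta\big)\,A\big(u_s,v,(s-j)\theta,\log\tfrac sj\big).
\]
Summation by parts, with $1/s\le D_s\le\xi_j$, replaces this sum by the corresponding integral. The error is $C\xi_j(1+\log\frac tj)^C\le C\xi_t(t/j)^{1/2}$, which contributes $O(e_t)$ by \eqref{eq:sums}. Hence $o'^\ell_t-o^\ell_t=\Delta_t[A^o]+O(e_t)$ for the regular function
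\begin{align*}
A^o(u,v,\omega,y)={}&\bar G(u,v,\omega)+\Big(\iint\bar G_1(u,z,\omega')\,d\pi_p(z)\,d\mu(\omega')\Big)A(u,v,\omega,y)\\
&+\int_0^y\!\!\iint\bar G_2(u,z,\omega-\omega')\,A(z,v,\omega',y')\,d\pi_p(z)\,d\mu(\omega')\,dy'.
\end{align*}

For $0\le i<w$, the induction hypothesis applies at $t-i$. Let $A_i$ be obtained from $A$ by dropping the last $i$ tokens of $u$ and replacing $\omega$ by $\omega-i\theta$. Since $u_j=u'_j$ for $t-i<j\le t$, we have $\Delta_{t-i}[A]=\Delta_t[A_i]+O(\epsilon_t/t)$, and $\epsilon_t/t\le e_t$. Now apply \eqref{eq:taylor} to $F_\ell$. This gives \eqref{eq:induct} with $A^\ell=DF_\ell\cdot(A_0,\ldots,A_{w-1},A^o)$, the derivative being taken at the reference states. Finally, $A_p=A^L$ has zero sum because $F_L$ outputs probability vectors.
\end{proof}

\subsection{Random Texts}

We next express the response in terms of the conditional laws $q_j$. Fix $u,a,y$, and abbreviate the $a$th coordinate of $A_p(u,v,\omega,y)$ by $A(v,\omega)$. Let $A^\circ$ be $A$ minus its mean over $v\sim\pi_p$. Write $vb$ for the window obtained from $v$ by appending the token $b$. With expectations under the chain $p$, define
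\begin{align}
\Phi(v,\omega)&=\sum_{i\ge0}\E\big[A^\circ(u_i,\omega-i\theta)\mid u_0=v\big],\nonumber\\
B_p(u,a;v,b,\omega,y)&=\Phi(vb,\omega)-\sum_{b'}p(b'\mid v)\,\Phi(vb',\omega).\label{eq:B}
\end{align}
Both functions are regular, by geometric mixing. We measure the distance of a random text from topic $p$ by
\[
d_t(p)=\max_{j\le t}\,(j/t)^{1/3}\,|q_j-p(\cdot\mid u_{j-1})|.
\]
Let $\Omega$ be the space of pairs $(\omega,y)$ with the probability measure $d\mu(\omega)\,e^{-y}dy$, $y\ge0$.

\begin{lemma}\label{lem:random}
For every random text, the following hold simultaneously for all $p\in S$.
(i) For all regular $g$,
\[
\frac1t\sum_{j\le t}g\big(u_{j-1},(t-j)\theta,\log\tfrac tj\big)=\int_\Omega\sum_v\pi_p(v)\,g(v,\omega,y)+O\big(d_t(p)+\vt_t\big).
\]
In particular $|P_t-\pi_p|\le Cd_t(p)+\vt_t$.
(ii) With $\zeta_j=q_j-p(\cdot\mid u_{j-1})$,
\[
f_t(a)=\bar f_p(a\mid u_t)+\frac1t\sum_{j\le t}\sum_b\zeta_j(b)\,B_p\big(u_t,a;u_{j-1},b,(t-j)\theta,\log\tfrac tj\big)+O\big(d_t(p)^2+\vt_t\big).
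\]
\end{lemma}

\begin{proof}
All terms are $C$-Lipschitz in $p$. By passing to arbitrarily fine finite nets, it suffices to treat a fixed $p$.

Generate a document $x^p$ of topic $p$ alongside $x$, using a maximal coupling at each step. Let $I_j$ indicate that their last $r$ tokens differ at time $j$. The next tokens always agree with probability at least $\min p$. If $I_j=0$, they disagree with probability at most $C|\zeta_{j+1}|$. Conditioning on the joint history,
\[
\E_j I_{j+r}\le\big(1-(\min p)^r\big)I_j+C\sum_{i=1}^r\E_j|\zeta_{j+i}|.
\]
Sum over $j$ and remove the conditional expectations by Azuma's inequality, treating each residue modulo $r$ separately. This gives $\sum_{j\le s}I_j\le C\sum_{j\le s}|\zeta_j|+s\vt_s$. Thus the pair $(x^p,x)$ satisfies the hypothesis of Lemma~\ref{lem:two} with $T=t$, $\xi=\vt_t$ and $\epsilon=Cd_t(p)+\vt_t$.

For (i), replacing $x$ by $x^p$ costs $O(\epsilon)$ by \eqref{eq:sums}. Summation by parts then replaces the sum by the integral at cost $O(\xi)+o(1)$.

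For (ii), overwrite the last $2W$ tokens of $x^p$ by those of $x$. This changes $\xi$ and $\Delta_t[A_p]$ by $O(1/t)$, so Lemma~\ref{lem:two} gives $f_t=\bar f_p(\cdot\mid u_t)+\Delta_t[A_p]+O(d_t(p)^2+\vt_t)$. For $\omega_j=(t-j)\theta$ and fixed $y$, definition \eqref{eq:B} gives
\[
B_p(u,a;u_{j-1},x_j,\omega_j,y)=A^\circ(u_{j-1},\omega_{j-1})+\Phi(u_j,\omega_j)-\Phi(u_{j-1},\omega_{j-1}).
\]
Take $y=\log(t/j)$ and average over $j$. The $\Phi$ terms telescope up to $O((\log t)^C/t)$. So, up to this error, $\Delta_t[A_p]$ is the average of $B_p$ along $x$ minus its average along $x^p$. For each fixed $u$, Azuma's inequality replaces the summands by their conditional means. These are $\sum_b\zeta_j(b)B_p$ along $x$ and zero along $x^p$.
\end{proof}

\subsection{What the Loss Determines}

Give $\cV$ the inner product \eqref{eq:fisher}, and identify it with the constant functions in $L^2(\Omega;\cV)$. The function $B_p$ defines an operator from $L^2(\Omega;\cV)$ to $\cV$ by
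\[
(B_p\zeta)(a\mid u)=\int_\Omega\sum_{v,b}\pi_p(v)\,\zeta(b\mid v)\,B_p(u,a;v,b).
\]
Since $\sum_bp(b\mid v)B_p=0$, its Hilbert--Schmidt norm is given by
\begin{equation}\label{eq:HS}
\|B_p\|^2=\sum_{u,a}\frac{\pi_p(u)}{p(a\mid u)}\int_\Omega\sum_{v,b}\pi_p(v)\,p(b\mid v)\,B_p(u,a;v,b)^2 .
\end{equation}
The orthogonal projection $\Pi_p$ onto $T_pS$ has the same form. For an orthonormal basis $e_1,\ldots,e_k$ of $T_pS$, it is represented by
\[
\Pi_p(u,a;v,b)=\sum_{i}e_i(a\mid u)\,\frac{e_i(b\mid v)}{p(b\mid v)} .
\]
Define the \emph{excess response} $E_p=B_p-\Pi_p$ and the \emph{bias} $\eta=\sup_{p\in S}|\bar f_p-p|$. The next lemma is a Cram\'er--Rao bound with a remainder term.

\begin{lemma}\label{lem:loss}
If $\cL_n\le(k+1)/n$, then $\eta=o(1)$ and, uniformly in $p\in S$,
\[
2n\cL_n(p)\ge k+\|E_p\|^2-o(1)\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
(i) \emph{Bias.} For a document of topic $p$, Lemma~\ref{lem:two} applies at $T=n$ with a random $\xi$ whose moments tend to zero. Each value of $u_n$ has probability bounded below. Pinsker's inequality therefore gives $\int|\bar f_p-p|^2d\nu\le C\cL_n+o(1)$. The integrand is $C$-Lipschitz, and balls of a fixed radius in $S$ have $\nu$-measure bounded below. Hence $\eta=o(1)$.

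(ii) \emph{Response to a change of topic.} Apply Lemma~\ref{lem:random} to a document of topic $p'\in S$, once at $p'$ and once at $p$. Every window occurs infinitely often, so
\[
\bar f_{p'}-\bar f_p=B_p(p'-p)+O(|p'-p|^2).
\]
The left side is $p'-p+O(\eta)$. Choose $p'$ at distance $\sqrt\eta+1/n$ from $p$ in $k$ uniformly independent directions, which is possible at boundary points too. We obtain $\|E_p\Pi_p\|=o(1)$, and hence
\[
\|B_p\|^2=k+\|E_p\|^2+o(1).
\]

(iii) \emph{Variance.} It remains to show that $2n\cL_n(p)\ge\|B_p\|^2-o(1)$. Fix $u,a$ and let $\alpha=p(a\mid u)$. Let $g(z)$ be the square root of $2(\alpha\log(\alpha/z)-\alpha+z)$ with the sign of $z-\alpha$. It is smooth, with $g'(\alpha)=\alpha^{-1/2}$. Setting $Y=\mathbf 1[u_n=u]\,g(f_n(a))$, we have $2\cL_n(p)=\sum_{u,a}\E Y^2$.

Fix a small $\lambda>0$, let $n'=\lfloor(1-\lambda)n\rfloor$, and consider $\lambda n\le j\le n'$. Form a second document $x'$ by keeping $x_1,\ldots,x_{j-1}$, redrawing token $j$ independently, and then coupling maximally with $x$. Then
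\[
\E[Y\mid\cF_j]-\E[Y\mid\cF_{j-1}]=\E[Y-Y'\mid\cF_j].
\]
The two documents merge after $M$ steps, where $M$ has a geometric tail. Outside the exponentially unlikely event $M>\lambda n/2$, Lemma~\ref{lem:two} applies with $\epsilon=M/(\lambda n)$. Since $M\xi\to0$ in $L^2$ and $\eta\to0$, it gives
\[
n(Y-Y')=\frac{\mathbf 1[u_n=u]}{\sqrt\alpha}\sum_{i\ge j}\Big(A\big(u_i,(n-i)\theta\big)-A\big(u'_i,(n-i)\theta\big)\Big)+o(1)
\]
in $L^2$, uniformly in $j$. Here $A$ is evaluated at $y=\log(n/j)$. Outside the same event, the sum is determined by time $j+\lambda n/2+W$. Given the history up to that time, $u_n=u$ has probability $\pi_p(u)+o(1)$. By \eqref{eq:B},
\[
n\,\E[Y-Y'\mid\cF_j]=\frac{\pi_p(u)}{\sqrt\alpha}\,B_p\big(u,a;u_{j-1},x_j,(n-j)\theta,\log\tfrac nj\big)+o(1)\quad\text{in }L^2 .
\]
Martingale differences are orthogonal and the phases equidistribute, so
\[
n\,\E\big[\E[Y\mid\cF_{n'}]^2\big]\ge\frac{\pi_p(u)^2}{\alpha}\int_{\Omega\cap\{\lambda\le e^{-y}\le1-\lambda\}}\sum_{v,b}\pi_p(v)\,p(b\mid v)\,B_p^2-o(1).
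\]
Since $Y$ vanishes unless $u_n=u$, the conditional Cauchy--Schwarz inequality bounds the left side by $(\pi_p(u)+o(1))\,n\E Y^2$. Divide by $\pi_p(u)$, sum over $u,a$, and let $\lambda\to0$. The limit is \eqref{eq:HS}, and it is uniform because $B_p$ is regular.
\end{proof}

\subsection{A Simple Example}\label{sec:plugin}

Two layers suffice to attain the loss $k/(2n)$. A local layer with $w=r+1$ records the current $(r+1)$-gram, and a global layer with zero scores averages these records. The last map can then compute the empirical kernel $\tilde p_t$.

Let $\Psi$ be a smooth map on kernels near $S$ that fixes each point of $S$. The \emph{plug-in transformer} predicts $\Psi(\tilde p_t)(\cdot\mid u_t)$, cut off smoothly when the frequencies are far from those of every topic. On a document of topic $p$, the vector $\sqrt n(\tilde p_n-p)$ is asymptotically standard normal in the Fisher metric \citep{billingsley}. By geometric mixing, it has bounded moments and is asymptotically independent of $u_n$. Hence, uniformly on $S$,
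\begin{equation}\label{eq:plugin}
2n\cL_n(p)\longrightarrow\|D\Psi(p)\|^2 ,
\end{equation}
where the norm is again Hilbert--Schmidt.

Extend $S$ slightly beyond its boundary, if it has one. Every kernel near $S$ is then uniquely $p+\zeta$, with $\zeta$ small and orthogonal to $T_pS$ under $\langle\cdot,\cdot\rangle_p$. The choice $\Psi(p+\zeta)=p$ makes the limit in \eqref{eq:plugin} equal to $k$. Replacing the last map by an MLP that approximates it in $C^2$ to within $1/n$ \citep{hornik} keeps $K$ bounded and changes $2n\cL_n$ by $o(1)$.

\section{Sampling Near Temperature One}

The first $t_0$ tokens now form a document of some topic $p_*\in S$. For $t\ge t_0$ the transformer samples at temperature $\tau$, so that $q_{t+1}=\mathsf T f_t$, where $\mathsf Tf\propto f^{1/\tau}$. Put $\kappa=1/\tau-1$ and
\[
Z_p(a\mid u)=p(a\mid u)\big(\log p(a\mid u)+H(p(\cdot\mid u))\big),
\qquad X(p)=\Pi_pZ_p .
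\]
Expanding $\mathsf T$ in $\kappa$ gives, for any $p\in S$,
\begin{equation}\label{eq:temper}
q_{t+1}=f_t+\kappa Z_p(\cdot\mid u_t)+O\big(\kappa^2+|\kappa|\,|f_t-p(\cdot\mid u_t)|\big).
\end{equation}
For $\zeta\in T_pS$ we have
\begin{equation}\label{eq:form}
\langle X(p),\zeta\rangle_p=\sum_{u,a}\pi_p(u)\,\zeta(a\mid u)\log p(a\mid u)=-\sum_u\pi_p(u)\,\partial_\zeta H\big(p(\cdot\mid u)\big),
\end{equation}
so $X$ is the vector field in \eqref{eq:law}.

We say \emph{with high probability} for probability tending to one as $t_0\to\infty$, uniformly in $p_*$ and the transformer. A statement holds \emph{near temperature one} if there are $\bar\kappa>0$ and a positive sequence $\underline\kappa_n\to0$ such that it holds with high probability whenever $n$ is large and $\underline\kappa_n\le|\kappa|\le\bar\kappa$. These thresholds may depend on the tolerances in the statement, but not on the transformer.

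\subsection{Confinement}

The \emph{topic of the text} is its maximum likelihood estimate $\hp_t$ in the slightly extended $S$. The log-likelihood is linear in $P_t$, and when $P_t=\pi_p$ it has a unique nondegenerate maximum at $p$. So $\hp_t$ is a smooth function of $P_t$ on a neighborhood $U$ of $\{\pi_p:p\in S\}$.

By the implicit function theorem, $(t+1)(\hp_{t+1}-\hp_t)$ equals the inverse observed information applied to the score of $x_{t+1}$ at $\hp_t$, up to $O(1/t)$. The score has mean zero under $\hp_t(\cdot\mid u_t)$, and the observed information is within $O(|P_t-\pi_{\hp_t}|)$ of the Fisher information. Therefore
\begin{multline}\label{eq:rec}
\hp_{t+1}-\hp_t=\frac1{t+1}\sum_b\big(q_{t+1}(b)-\hp_t(b\mid u_t)\big)\Big(\Pi_{\hp_t}(\cdot\,;u_t,b)+O(|P_t-\pi_{\hp_t}|)\Big)\\
+\frac{M_{t+1}}{t+1}+O(t^{-2}),
\end{multline}
where $M_{t+1}$ is a bounded martingale difference. The \emph{exit time} is the first $t\ge t_0$ with $\hp_t\notin S$. It is infinite if $S$ has no boundary.

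For a topic $p$ and sequences of vectors $\zeta_j,\zeta'_j\in\mathbb R^\Sigma$, define the empirical inner product
\[
\langle\zeta,\zeta'\rangle_{p,t}=\frac1t\sum_{j\le t}\sum_b\frac{\zeta_j(b)\,\zeta'_j(b)}{p(b\mid u_{j-1})} .
\]
An array $e\in\cV$ is read as the sequence $e(\cdot\mid u_{j-1})$. Take $p=\hp_t\in S$ and $\zeta_j=q_j-p(\cdot\mid u_{j-1})$, and set
\[
d_t=d_t(\hp_t),\qquad\sigma_t=\|\zeta\|_{\hp_t,t}\le Cd_t .
\]
The likelihood equation says that $\sum_je(x_j\mid u_{j-1})/p(x_j\mid u_{j-1})=0$ for $e\in T_pS$. We may replace the summands by their conditional means, uniformly in $p$ and unit $e$, because the difference is a bounded linear combination of finitely many martingales. This gives
\begin{equation}\label{eq:orth}
|\langle\zeta,e\rangle_{\hp_t,t}|\le\vt_t\qquad\text{for all unit }e\in T_{\hp_t}S .
\end{equation}
Thus the $\Pi_p$ part of $B_p$ contributes negligibly in Lemma~\ref{lem:random}(ii). We bound the $E_p$ part by the Cauchy--Schwarz inequality and Lemma~\ref{lem:random}(i), and obtain
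\begin{equation}\label{eq:key}
|f_t(a)-\hp_t(a\mid u_t)|\le\sigma_t\,m_{\hp_t}(a\mid u_t)+Cd_t^{3/2}+\eta+\vt_t .
\end{equation}
Here $m_p\ge0$ is defined by $m_p(a\mid u)^2=\int_\Omega\sum_{v,b}\pi_p(v)p(b\mid v)E_p(u,a;v,b)^2$. It is Lipschitz in $p$, and its norm under the formula \eqref{eq:fisher} is $\|E_p\|$.

The next lemma shows that an excess response of norm less than one cannot carry the text away from the data.

\begin{lemma}\label{lem:confine}
Let $0<\gamma<1$, and suppose that $\|E_p\|\le1-\gamma$ on $S$. If $\kappa\ne0$ is small enough in terms of $\gamma$, and $\eta\le\kappa^2$, then with high probability, for all $t\ge t_0$ before the exit time, $P_t\in U$ and
\[
|q_{t+1}-\hp_t(\cdot\mid u_t)|+d_t+|P_t-\pi_{\hp_t}|\le C|\kappa|/\gamma .
\]
\end{lemma}

\begin{proof}
Stop all martingales that involve $\hp_t$ when $P_t$ leaves $U$. With high probability, from time $t_0$ on, each negligible term below and each partial sum of the last two terms of \eqref{eq:rec} is at most $|\kappa|^3$. We work on this event. Since $d_{t_0}(p_*)=0$, we have $P_{t_0}\in U$ and $\hp_{t_0}=p_*+O(|\kappa|^3)$.

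We prove by induction that
\begin{equation}\label{eq:boot}
|q_{s+1}-\hp_s(\cdot\mid u_s)|\le\Lambda|\kappa|,
\end{equation}
where $\Lambda\ge1$ is chosen at the end. The constants $C$ do not depend on $\Lambda$ or $\gamma$, and we assume $\Lambda^3|\kappa|\le1$. Let $t$ be before the exit time. Suppose that \eqref{eq:boot} holds for $t_0\le s<t$ and that $P_s\in U$ for $t_0\le s\le t$. By \eqref{eq:rec},
\begin{equation}\label{eq:speed}
|\hp_s-\hp_j|\le C\Lambda|\kappa|\big(1+\log\tfrac sj\big)\qquad(t_0\le j\le s\le t).
\end{equation}
The same bound follows for $|q_j-\hp_s(\cdot\mid u_{j-1})|$ for every $j\le s$, including positions in the prompt. Hence $d_s$ and $|P_s-\pi_{\hp_s}|$ are at most $C\Lambda|\kappa|$. In particular $P_{t+1}\in U$.

We now bound $\sigma_s$ independently of $\Lambda$. For each $j>t_0$, the likelihood of $x_1,\ldots,x_j$ under $\hp_j$ is at least that under $\hp_{j-1}$. The likelihood of the prompt under $\hp_{t_0}$ is at least that under $p_*$. Chaining these inequalities gives
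\[
\sum_{j\le s}\log\frac{q_j(x_j)}{\hp_s(x_j\mid u_{j-1})}\le\sum_{t_0<j\le s}\log\frac{q_j(x_j)}{\hp_{j-1}(x_j\mid u_{j-1})} .
\]
Replace the summands by their conditional means, uniformly in the topic on the left, as for \eqref{eq:orth}. These means are KL divergences between laws bounded away from zero. Each equals half the $\chi^2$ divergence up to a cubic error. By the logarithmic bound above, these errors average to $O(\Lambda^3|\kappa|^3)=O(\kappa^2)$. Thus
\[
\sigma_s^2\le\frac1s\sum_{t_0\le j<s}\sum_a\frac{\big(q_{j+1}(a)-\hp_j(a\mid u_j)\big)^2}{\hp_j(a\mid u_j)}+C\kappa^2 .
\]
Let $\sigma^*=\max_{t_0\le s\le t}\sigma_s$. By \eqref{eq:temper} and \eqref{eq:key}, for $t_0\le j\le t$,
\begin{equation}\label{eq:point}
|q_{j+1}(a)-\hp_j(a\mid u_j)|\le\sigma^*m_{\hp_j}(a\mid u_j)+C|\kappa| .
\end{equation}
Minkowski's inequality now gives
\[
\sigma_s\le\sigma^*\Big(\frac1s\sum_{t_0\le j<s}\sum_a\frac{m_{\hp_j}(a\mid u_j)^2}{\hp_j(a\mid u_j)}\Big)^{1/2}+C|\kappa| .
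\]
Inside the parentheses, replace $\hp_j$ by $\hp_s$ using \eqref{eq:speed}, extend the sum to all $j\le s$, and replace $P_s$ by $\pi_{\hp_s}$. The expression is then seen to be at most $\|E_{\hp_s}\|^2+C\Lambda|\kappa|\le(1-\gamma/2)^2$, for small $\kappa$. Hence $\sigma^*\le C|\kappa|/\gamma$. By \eqref{eq:point}, the left side of \eqref{eq:boot} at $s=t$ is at most $C'|\kappa|/\gamma$. Choosing $\Lambda=C'/\gamma$ closes the induction.
\end{proof}

\subsection{Slow Topic Dynamics}

We can now prove the drift law.

\begin{theorem}\label{thm:drift}
For every $\gamma>0$ there is $\delta>0$ such that the following holds near temperature one for every transformer with
\[
\cL_n\le\frac{k+\delta}{2n}.
\]
We have $|\hp_{t_0}-p_*|\le\gamma|\kappa|$ and, for all $t_0\le t\le t'\le2t$ before the exit time,
\[
\Big|\hp_{t'}-\hp_t-\kappa\log\frac{t'}t\;X(\hp_t)\Big|\le\gamma|\kappa| .
\]
Moreover $|f_t-\hp_t(\cdot\mid u_t)|\le\gamma|\kappa|$ and $|P_t-\pi_{\hp_t}|\le C|\kappa|$.
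\end{theorem}

\begin{proof}
Lemma~\ref{lem:loss} gives $\int\|E_p\|^2d\nu\le\delta+o(1)$. The integrand is $C$-Lipschitz and $\nu$ has full support. So $\beta=\sup_p\|E_p\|$ is as small as we wish once $\delta$ is small and $n$ is large. Since $\eta=o(1)$, we can choose $\underline\kappa_n\to0$ with $\eta\le\underline\kappa_n^2$.

Apply Lemma~\ref{lem:confine} with parameter $1/2$, and work on the event in its proof. This gives the bounds on $\hp_{t_0}$ and $P_t$. Put $\beta'=\beta+|\kappa|^{1/2}$. By \eqref{eq:key}, $|f_s-\hp_s(\cdot\mid u_s)|\le C\beta'|\kappa|$. For $t\le s\le t'$, it follows from \eqref{eq:temper} and \eqref{eq:speed} that
\[
q_{s+1}-\hp_s(\cdot\mid u_s)=\kappa Z_{\hp_t}(\cdot\mid u_s)+O(\beta'|\kappa|).
\]
Substituting into \eqref{eq:rec} and summing,
\[
\hp_{t'}-\hp_t=\kappa\sum_{t\le s<t'}\frac{g(u_s)}{s+1}+O(\beta'|\kappa|),
\qquad
g(v)=\sum_bZ_{\hp_t}(b\mid v)\,\Pi_{\hp_t}(\cdot\,;v,b).
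\]
The mean of $g$ under $\pi_{\hp_t}$ is $X(\hp_t)$. Since $P_s=\pi_{\hp_t}+O(|\kappa|)$ throughout $[t,t']$, summation by parts shows that the sum is $\log(t'/t)X(\hp_t)+O(|\kappa|)$. It remains to make $C\beta'\le\gamma$.
\end{proof}

The usual summed objective also implies the hypothesis. If $\sum_{n\le N}\cL_n\le(k/2+\delta/4)\log N$ and $N$ is large, then some $n\ge N^{\delta/(4k+4\delta)}$ has $2n\cL_n\le k+\delta$.

Extend $X$ to a compactly supported smooth vector field on the kernels, and let $\phi_s$ be its flow.

\begin{corollary}\label{cor:track}
For all $\lambda,T>0$ there is $\delta>0$ such that, near temperature one, every transformer with $2n\cL_n\le k+\delta$ satisfies
\[
\big|\hp_{t'}-\phi_{\kappa\log(t'/t)}(\hp_t)\big|\le\lambda
\]
for all $t_0\le t\le t'$ before the exit time with $|\kappa|\log(t'/t)\le T$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:drift}, each doubling of the text follows the flow with error at most $\gamma|\kappa|+C\kappa^2$. There are at most $1+T/(|\kappa|\log2)$ doublings. Gronwall's inequality bounds the total error by $Ce^{CT}(\gamma+|\kappa|)$.
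\end{proof}

This locates lock-in states from the data alone. Let $p^\circ$ be an interior, linearly stable zero of $\operatorname{sign}(\kappa)X$. Choose a small ball about $p^\circ$ and a time $T$ after which the flow of this field maps it into the ball of half the radius. Applying the corollary repeatedly shows that a text prompted near $p^\circ$ stays near $p^\circ$ forever. When tokens are independent given the topic, \eqref{eq:form} gives $X=-\operatorname{grad}H(p)$. Every nondegenerate local minimum of the entropy on $S$ is then a lock-in state for $\tau<1$, and every nondegenerate local maximum is one for $\tau>1$.

\subsection{The Price of Convergence}

Theorem~\ref{thm:drift} requires $\delta$ to be small. We now find the exact loss at which convergence becomes possible. In this subsection $S$ has no boundary and $Z_p\notin T_pS$ for all $p$. Define
\[
c(p)=\frac{\|X(p)\|_p^2}{\|Z_p\|_p^2}\in[0,1).
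\]

\begin{theorem}\label{thm:price}
For every $\gamma\in(0,1)$, the following hold near temperature one.

(i) Suppose that $2n\cL_n(p)\le k+1-\gamma$ for all $p$. If $\hp_t$ converges, then its limit $p$ satisfies $2n\cL_n(p)>k+c(p)-\gamma$. In particular, if $2n\cL_n(p)\le k+c(p)-\gamma$ for all $p$, then the $(r+1)$-gram frequencies do not converge.

(ii) If $K$ is large enough in terms of the source, there is a two-layer transformer, depending on $\tau$, with $2n\cL_n(p)\le k+c(p)+\gamma$ for all $p$, whose $(r+1)$-gram frequencies converge.
\end{theorem}

\begin{proof}
We first prove (i), allowing constants to depend on $\gamma$. By Lemma~\ref{lem:loss}, $\|E_p\|\le1-\gamma/4$ for large $n$, so Lemma~\ref{lem:confine} applies. Suppose that $\hp_t\to p$. Write $Z=Z_p$, $X=X(p)$ and $\|\cdot\|_t=\|\cdot\|_{p,t}$. Let $\zeta_j=q_j-p(\cdot\mid u_{j-1})$ and
\[
\sigma=\limsup_t\|\zeta\|_t=\limsup_t\sigma_t .
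\]
Negligible sequences tend to zero almost surely, and $P_t=\pi_p+O(|\kappa|)$ for large $t$. So \eqref{eq:temper} and \eqref{eq:key} give
\begin{equation}\label{eq:upper}
\limsup_t\|\zeta-\kappa Z\|_t\le\sigma\|E_p\|+C|\kappa|^{3/2}.
\end{equation}
Since $\|Z\|_p$ is bounded below, the triangle inequality yields $\sigma\ge|\kappa|/C$.

On the other hand, $\langle\zeta,X\rangle_{p,t}\to0$ by \eqref{eq:orth}. Up to terms that vanish as $t\to\infty$,
\[
\|\zeta-\kappa Z\|_t^2\ge\|\zeta\|_t^2-2|\kappa|\,\|\zeta\|_t\|Z-X\|_t+\kappa^2\|Z\|_t^2\ge\|\zeta\|_t^2\Big(1-\frac{\|Z-X\|_t^2}{\|Z\|_t^2}\Big).
\]
The last factor is $c(p)+O(|\kappa|)$. Comparing with \eqref{eq:upper} and dividing by $\sigma^2$, we get $c(p)\le\|E_p\|^2+C|\kappa|^{1/2}$. Lemma~\ref{lem:loss} now gives the first claim. The second follows because $\hp_t$ is a continuous function of the $(r+1)$-gram frequencies.

For (ii), let $N=(Z_p-X(p))/(1-c(p))$. This vector is orthogonal to $T_pS$, and direct calculation gives
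\[
\|N-Z_p\|_p^2=\langle N-Z_p,N\rangle_p=c(p)\|N\|_p^2 .
\]
In the coordinates of Section~\ref{sec:plugin}, take the plug-in transformer with
\[
\Psi(p+\zeta)=p+\frac{\langle\zeta,N\rangle_p}{\|N\|_p^2}\cdot\frac{\mathsf T^{-1}(p+\kappa N)-p}{\kappa}.
\]
The last fraction equals $N-Z_p+O(|\kappa|)$ and is smooth in $(p,\kappa)$, so $K$ can be chosen independently of $\kappa$. Moreover,
\[
D\Psi(p)\zeta=\Pi_p\zeta+\frac{\langle\zeta,N\rangle_p}{\|N\|_p^2}(N-Z_p)+O(|\kappa|\,|\zeta|).
\]
Its squared Hilbert--Schmidt norm is $k+c(p)+O(|\kappa|)$, and \eqref{eq:plugin} gives the loss bound.

This transformer samples from $\Gamma(\tilde p_t)$, where $\Gamma=\mathsf T\circ\Psi$. For the rest of the proof, $P$ and $\pi$ refer to $(r+1)$-grams. The frequencies are within $O(1/t)$ of the shift-invariant distributions, which near $S$ correspond smoothly to kernels $\tilde p(P)$. They track the ODE $dP/ds=\pi_{\Gamma(\tilde p(P))}-P$, with $s=\log t$. More precisely, fix $s_0$. The Poisson equation argument of \citet[Lemma~1]{blumer} and Azuma's inequality bound the tracking error on $[t,e^{s_0}t]$ by $t^{-1/3}$, for all $t\ge t_0$, with high probability.

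By construction $\Gamma$ fixes every $p+\kappa N$, so the ODE has a compact $k$-dimensional manifold of equilibria. There its Jacobian is conjugate to $D\Gamma-I$. At $\kappa=0$, the eigenvalues of $D\Gamma$ transverse to the manifold are $c(p)<1$ and possibly $0$. Hence there are $s_0$ and a neighborhood of the manifold, both uniform for small $\kappa$, in which the flow halves the distance to the manifold in time $s_0$. The prompt places the frequencies in this neighborhood. Along the times $e^{is_0}t_0$, their distance to the manifold therefore decays geometrically in $i$. Their movement during each interval is at most $C$ times this distance plus the tracking error. These bounds are summable, so the frequencies converge.
\end{proof}

\section{Non-Convergence}

It remains to find sources on which the drift never stops. Let $\Sigma=\{1,2,3\}$, $r=1$ and $\varphi_i=2\pi i/3$. For an angle $\varphi$, define
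\[
p_\varphi(j\mid i)=\frac{1+\rho_i(\varphi)\cos(\varphi-\varphi_j)}3,
\]
where $\rho_i(\varphi)\in(0,1)$ is chosen so that row $i$ has entropy
\[
H_i(\varphi)=\log3-\frac{2+\sin(\varphi-\varphi_i)}{20}.
\]
The entropy deficit $\log3-H$ of such a row is zero at $\rho=0$ and has positive derivative on $(0,1)$. At $\rho=1$ it is at least $1/6>3/20$, by Pinsker's inequality and $\sum_j|\cos(\varphi-\varphi_j)|\ge\sqrt3$. So $\rho_i$ exists and is smooth. Each row determines $\varphi$ smoothly, so these kernels form an embedded circle $S$. Let $\nu$ be uniform in $\varphi$.

\begin{theorem}\label{thm:three}
For this source, every architecture and every $K$, the following hold near temperature one.

(i) There is $\delta>0$ such that, for every transformer with $2n\cL_n\le1+\delta$, the token frequencies stay bounded away from the uniform distribution and wind around it infinitely often. The direction of winding is the sign of $1-\tau$.

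(ii) There is an absolute constant $c_*>0$ such that, for every transformer with $\sup_p2n\cL_n(p)\le1+c_*$, the bigram frequencies do not converge.
\end{theorem}

\begin{proof}
The stationary token distribution is an average of the rows. It therefore equals $\pi(j)=(1+\bar\rho\cos(\varphi-\varphi_j))/3$, where $\bar\rho\ge\min_i\rho_i>0$. By \eqref{eq:form},
\[
\langle X,\partial_\varphi p_\varphi\rangle=-\sum_i\pi(i)H_i'(\varphi)=\frac1{20}\sum_i\pi(i)\cos(\varphi-\varphi_i)=\frac{\bar\rho}{40}>0 .
\]
So $X$ points counterclockwise everywhere. By Theorem~\ref{thm:drift} with a small $\gamma$, each doubling of the text moves the angle of $\hp_t$ by at least $|\kappa|/C$, in the direction of $\kappa$. The token frequencies are within $C|\kappa|$ of the corresponding $\pi$. This proves (i).

For (ii), note that $\sum_iH_i$ is constant on $S$. The derivative of $H_i$ in the direction $Z_p$ is minus the variance of $\log p(\cdot\mid i)$, which is negative. Hence $Z_p\notin T_pS$. Apply Theorem~\ref{thm:price}(i) with $c_*=\gamma=\frac12\min_pc(p)$.
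\end{proof}

Every document from this source has convergent frequencies, by the ergodic theorem. It is the combination of a good fit with a small change of temperature that prevents convergence. In the class of \citet{blumer}, the cache cannot converge either, since their frozen-cache estimates would then make the frequencies converge.

A circulating drift needs three tokens when $r=1$. For two tokens with switching probabilities $a$ and $b$, the form \eqref{eq:form} is $-\frac{ab}{a+b}\,d(\psi(a)+\psi(b))$, where $\psi'(z)=H'(z)/z$ and $H$ is the binary entropy. So $X$ is a positive multiple of a gradient. For larger vocabularies there is no restriction on $X$.

\begin{theorem}\label{thm:universal}
Let $Y$ be a smooth vector field on a compact manifold $\mathcal M$ without boundary. There are a source with $r=1$ and a diffeomorphism from $\mathcal M$ to $S$ that carries $Y$ to a positive constant multiple of $X$.
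\end{theorem}

\begin{proof}
Choose a Riemannian metric $g_0$ on $\mathcal M$. Using the coordinates $b_1,\ldots,b_J$ of an embedding in $\mathbb R^J$, write $g_0(Y,\cdot)=\sum_ia_i\,db_i$ with smooth $a_i$.

A token consists of a label $(i,\pm)$ with $i\le J$, a bit, and $D$ ternary digits. Fix a small $\lambda>0$. Under topic $z\in\mathcal M$, the parts of the next token are independent given the current token, and have the following laws.

(i) The label is $(i,\pm)$ with probability $\alpha_{i,\pm}(z)=(1\pm\lambda a_i(z))/(2J)$.

(ii) If the current label is $(i,\pm)$, the bit has mean below $1/2$ and entropy
\[
\tfrac12\log2\mp\lambda b_i(z)+\log(2J)-H(\alpha(z)).
\]
For small $\lambda$ this determines a positive law that is smooth in $z$.

(iii) Fix an arc of positive distributions on three points along which the entropy is constant, and parametrize it by Fisher arc length. Digit $d$ has the law at position $\iota_d(z)$ on this arc, where $\iota$ is chosen below.

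The row of a token with label $(i,\pm)$ has entropy $\mp\lambda b_i(z)$ plus a constant. The stationary law of the label is $\alpha(z)$. By \eqref{eq:form},
\[
\langle X,\cdot\rangle=\lambda\sum_i(\alpha_{i,+}-\alpha_{i,-})\,db_i=\frac{\lambda^2}J\,g_0(Y,\cdot).
\]
Fisher information adds over independent parts. So the Fisher metric is $g_1+\sum_d(d\iota_d)^2$, where $g_1$ comes from the label and the bit and does not depend on $\iota$. Choose $R$ so large that $Rg_0-g_1$ is positive definite.

By the theorem of \citet{nash}, every smooth compact Riemannian manifold has a smooth isometric embedding into an arbitrarily small cube in some $\mathbb R^D$. Let $\iota$ be such an embedding for the metric $Rg_0-g_1$. The kernels then form an embedded copy of $\mathcal M$ with Fisher metric $Rg_0$, and $X=\lambda^2Y/(JR)$.
\end{proof}

By Corollary~\ref{cor:track}, every well-trained transformer on this source tracks the flow of $Y$ forever, forward for $\tau<1$ and backward for $\tau>1$. The flow may be quasi-periodic or chaotic, and it may have any finite number of attractors.

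\section{Related Work}

\paragraph{Long generation.}
The question, the class of transformers and the logarithmic time scale are due to \citet{blumer}, who build on stochastic approximation \citep{benaim}. A later preprint compares the token frequencies of a one-layer model with their limiting ODE quantitatively \citep{steering}. In both works the ODE is specified through the weights. Our hypothesis concerns the loss, and the resulting ODE is the same for all transformers that satisfy it.

\paragraph{In-context learning and efficiency.}
Modeling documents by a hidden topic follows \citet{xie}, and mixtures of Markov chains are a standard test case \citep{edelman}. The rate $k/(2n)$ is the per-token form of the Bayes redundancy $\frac k2\log n$ \citep{clarke}. That an efficient regular estimator must respond to data like the maximum likelihood estimator is a classical principle \citep{hajek,vaart}, and Lemma~\ref{lem:loss} is an instance of it. The classical theory concerns perturbations of size $n^{-1/2}$. Lemmas~\ref{lem:two}, \ref{lem:random} and~\ref{lem:confine} use the structure of the transformer to reach perturbations of fixed size, under feedback, at unbounded lengths. The recursion \eqref{eq:rec} is the familiar link between maximum likelihood and natural gradient \citep{amari}. The likelihood comparison in Lemma~\ref{lem:confine} is a standard follow-the-leader inequality.

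\paragraph{Temperature.}
\citet{nakaishi} report a phase transition near temperature one in language models, and find that it emerges during training. \citet{marchi} analyze degeneration when generative models are retrained on their own tempered samples. It is known that tempering each token differs from tempering whole sequences \citep{shih,kempton}. A related effect appears in \eqref{eq:form}, which differs from minus the differential of the entropy rate because $\pi_p$ is not differentiated.

\paragraph{Learning from one's own outputs.}
Exact Bayesian predictive resampling converges by a martingale argument \citep{fong}. Misspecified Bayesian agents whose actions affect their data can cycle \citep{nyarko}. \citet{esponda} describe their action frequencies by a differential inclusion and give non-convergent examples. A tempered Bayes predictor is closely analogous to such an agent, and this is the nearest precedent for our mechanism. Those results assume exact Bayesian updating. We assume only a bound on the loss, which also lets us ask how much loss convergence costs.

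\section{Conclusion}

Near temperature one, the training loss of a smooth transformer determines how it continues a document in the long run. A nearly optimal loss forces the topic to drift along a vector field computed from the data. This field can produce lock-in, cycling or any other smooth dynamics. Stopping it at topic $p$ costs an additional $c(p)/(2n)$ in loss, less than the cost of learning one more parameter.

Our interval of temperatures is not explicit and depends on the depth and the smoothness bound. Our sources have finite memory given the topic, and our proofs do not cover nonsmooth activations. It would be useful to remove these restrictions, and to test \eqref{eq:law} on language models.

\subsection*{AI use statement}
An AI system produced the results and text of this paper. The proofs have not been independently verified.

\end{document}
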